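# Multichain Robust Average-Reward MDPs: Instance-Optimal Learning via an Enlarged Plug-in Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample complexity bounds for robust average-reward Markov decision processes are usually worst cases over a class defined by a chain assumption and a bias span. We characterize the complexity around each individual model. The model may be multichain, and every state-action pair may have its own $f$-divergence ball.

Let $\bar\omega(\eta)$ be the oscillation of the optimal robust gain when each nominal transition row moves by at most $\eta$ in Hellinger distance. List every action twice and draw $N$ samples per state-action pair. The local minimax error of learning a deterministic policy is then

$$\bar\omega\big(1/\sqrt N\big),$$

up to logarithmic factors in the error and in $N$. One algorithm attains this on every model, with no burn-in and no knowledge of any span or horizon.

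For total-variation balls of radii at most $\sigma$ and a known transition graph, we deduce the multichain minimax rate $\widetilde\Theta\big(SA(B+H_\sigma+\sigma H_\sigma^2)/\varepsilon^2\big)$. Here $B$ and $H_\sigma$ are the transient time and robust span of a single optimal policy. We recover the rates of Yang, Chen and Chi without their unichain assumption. We also show that the quadratic term is exceptional: in every model, it disappears for most scalings of the radii.

## 1 Introduction

A policy trained in a simulator is eventually run on a system with somewhat different dynamics. Robust Markov decision processes (Iyengar, 2005; Nilim and El Ghaoui, 2005) account for this by scoring a policy under the least favorable kernel near the simulator's kernel $P^0$. In an average-reward MDP (AMDP), the score is the long-run reward per step, or *gain*. The statistical problem is to find a policy whose robust gain is within $\varepsilon$ of the best, using $N$ simulated transitions from each of the $SA$ state-action pairs.

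Yang, Chen and Chi (2026) solved this problem in the minimax sense for total-variation (TV) balls of radii at most $\sigma$. They assume that every policy is unichain under every admissible kernel. If $H_0$ and $H_\sigma$ are the nominal and robust bias spans, their rate is, up to logarithms,

$$N\asymp\frac1{\varepsilon^2}\begin{cases}\min\{H_0,H_\sigma\},&\varepsilon\gtrsim\sigma H_0,\\ \min\{H_0,H_\sigma\}+\sigma H_\sigma^2,&\varepsilon\lesssim\sigma H_0.\end{cases}\tag{1}$$

The appearance of two unrelated spans suggests that neither is the quantity that makes a model hard. The rate does not say which models pay the term $\sigma H_\sigma^2$. It also excludes models in which a decision can permanently lower the gain. This leads to our question:

> *Which quantity determines the sample complexity of a given robust AMDP, and can one algorithm attain it on every model?*

### 1.1 Our contributions

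**An instance-wise lower bound.** Around every model, a learner that must choose between nearly identical copies of each action incurs error at least $\bar\omega(c/\sqrt N)/(C\log(2SA))$. This holds even if the learner is told the central model (Theorem 1).

**A matching algorithm.** Enlarging the empirical uncertainty sets by a Hellinger radius $\widetilde O(1/\sqrt N)$ gives error at most $\bar\omega(\widetilde O(1/\sqrt N))$ (Theorem 2). The hidden logarithms involve only $S$, $A$, $N$ and the failure probability. The bound holds even though the enlarged sets are generally too small to contain the true ones.

**The multichain minimax rate.** Theorem 2 turns sample complexity bounds into deterministic perturbation estimates. For TV balls, these estimates recover (1) and give the multichain rate in Table 1 (Theorems 3 and 4). In particular, there is no term $\sigma B^2$.

**Typical radii.** Fix any model and multiply its radii by $t\in[1,2]$. Outside a set of $t$ of measure $\alpha$, the sample complexity is $\widetilde O(SA(B+H_\sigma/\alpha)/\varepsilon^2)$ (Theorem 5). The learned policy and the benchmark are evaluated at the same radii.

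*Table 1. Samples per state-action pair, multiplied by $\varepsilon^2$, with logarithms omitted. $B_{\rm all}$ bounds the transient time of all policies.*

| Setting | Assumption | Rate | Reference |
|---|---|---|---|
| Nominal, multichain | $B_{\rm all},H_0$ known | $B_{\rm all}+H_0$ | Zurek and Chen (2024) |
| TV | unichain | as in (1) | Yang, Chen and Chi (2026) |
| TV | constant optimal gains | as in (1) | Theorem 3 |
| TV, multichain | transition graph known | $B+H_\sigma+\sigma H_\sigma^2$ | Theorems 3, 4 |
| TV, multichain, most radii | transition graph known | $B+H_\sigma$ | Theorem 5 |

### 1.2 Related work

**Average-reward MDPs.** Zurek and Chen (2024) obtained span-based minimax rates for weakly communicating and multichain models. Later work removed prior knowledge of the span in the weakly communicating case and sharpened the nominal theory (Zurek and Chen, 2025, 2026). Zurek, Zamir and Chen (2025) used pessimism to obtain offline bounds that depend on a single policy.

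**Robust MDPs.** Shi et al. (2023) studied discounted minimax rates for TV and $\chi^2$ balls. For average reward, Lu, Chen and Si (2026) gave finite-sample bounds for several divergences under weak communication. Grand-Clément, Petrik and Vieille (2023) and Wang and Atia (2026) treat multichain planning with a known model.

**Instance-wise theory.** The use of a Hellinger modulus to describe statistical difficulty is due to Donoho and Liu (1991). Khamaru et al. (2021) proved local bounds for nominal value estimation. The closest precedent for Theorems 1 and 2 is Yin and Wang (2021), who matched a pessimistic variance bound with a local lower bound in nominal finite-horizon problems. Those results are first-order in the sampling error. Multichain gains can be discontinuous in the kernel, so we do not linearize.

**Techniques we borrow.** Divergence balls can give valid bounds without covering the true distribution (Lam, 2019; Duchi, Glynn and Namkoong, 2021). Our leave-one-out construction follows Agarwal, Kakade and Yang (2020). The nominal anchor used for Theorem 3(b) comes from Yang, Chen and Chi (2026).

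### 1.3 Paper organization and notation

Section 2 defines the problem. Sections 3 and 4 give the lower and upper bounds, and Section 5 specializes them to TV balls. Proofs are in the appendices.

We write $z=(s,a)\in\mathcal Z=\mathcal S\times\mathcal A$. Distributions are row vectors, and vector inequalities are coordinatewise. We set $\|h\|_{\rm span}=\max h-\min h$ and $d(p,q)=\|\sqrt p-\sqrt q\|_2$. The letters $c,C$ denote universal positive constants.

## 2 Problem formulation

### 2.1 Robust average-reward MDPs

**Gains.** There are $S$ states, $A$ actions and a known reward $r:\mathcal Z\to[0,1]$. Policies are stationary. The gain of $\pi$ under a kernel $Q$ is the vector

$$\rho^\pi_Q=\lim_{T\to\infty}\frac1T\sum_{t<T}Q_\pi^tr^\pi,\qquad\text{and we set}\quad \rho_Q^\star=\max_\pi\rho_Q^\pi .$$

Each pair has a known rule $\mathcal U_z$ that maps a distribution to a set of distributions. With $\mathcal U(P)=\prod_z\mathcal U_z(P_z)$, the robust gains are

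$$g^\pi_P(s)=\inf_{Q\in\mathcal U(P)}\rho^\pi_Q(s),\qquad g_P^\star(s)=\sup_\pi g^\pi_P(s).$$

**Sampling model and the goal.** The learner receives $N\ge2$ independent draws from each row $P^0_z$. It seeks $\widehat\pi$ with $\|g^\star_{P^0}-g_{P^0}^{\widehat\pi}\|_\infty\le\varepsilon$.

The learner also knows sets $\mathcal S_z$ that contain the supports of the rows $P^0_z$. The case where every $\mathcal S_z=\mathcal S$ is the usual generative model, which we call *no support information*. These sets do not restrict the adversary.

### 2.2 Assumptions and key parameters

**Assumption 1 (Data processing).** For each $z$, the set $\{(p,q):q\in\mathcal U_z(p)\}$ is closed and convex, and it contains every $(p,p)$. Moreover, $q\in\mathcal U_z(p)$ implies $q\Gamma\in\mathcal U_z(p\Gamma)$ for every stochastic matrix $\Gamma$ on $\mathcal S$.

We impose this assumption throughout. It covers closed $f$-divergence balls, including TV, KL, $\chi^2$ and Hellinger balls, as well as contamination and bounded-likelihood-ratio sets. The type and radius may vary with $z$, and the radius may be zero.

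**The moduli.** Let

$$\mathcal N_z(p,\eta)=\{p'\in\Delta(\mathcal S_z):d(p,p')\le\eta\},\qquad \mathcal N(P,\eta)=\prod_z\mathcal N_z(P_z,\eta).$$

Define

$$\omega(\eta)=\sup_{P\in\mathcal N(P^0,\eta)}\max_s\big[g^\star_{P^0}(s)-g^\star_P(s)\big],\qquad 
\bar\omega(\eta)=\sup_{P,P'\in\mathcal N(P^0,\eta)}\|g^\star_P-g^\star_{P'}\|_\infty .$$

Clearly $\omega\le\bar\omega\le1$.

## 3 Instance-wise sample complexity lower bound

Some convention is needed to make an instance-wise lower bound possible, since a model with one action requires no learning. We give the learner alternatives to choose from.

Let $\mathcal M^{(k)}$ be the model with $k$ copies of each action. Each copy inherits the reward, row, support set and rule of the original. Copying leaves the optimal gains and Bellman operators unchanged. It also leaves $\bar\omega$ unchanged, because an optimal deterministic policy uses only one copy at each state.

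The **local minimax error** is

$$\mathfrak R_{N,k}=\inf_{\widehat\pi}\ \sup_P\ \mathbb E_P\|g^\star_P-g_P^{\widehat\pi}\|_\infty .$$

Here $P$ ranges over kernels for $\mathcal M^{(k)}$ in which each copy of $z$ has its row in $\mathcal N_z(P_z^0,1/(8\sqrt N))$. The learner may know $P^0$ and may use internal randomness. A superscript indicates whether its output policy must be deterministic or may be randomized.

**Theorem 1 (Instance-wise lower bound).** For every model and every $N$, the following hold.

(a) With two copies,
$$\mathfrak R^{\rm det}_{N,2}\ge\frac{\bar\omega\big(1/(8\sqrt N)\big)}{12\log(2SA)}.$$

(b) If there is no support information, $\epsilon_0\in(0,1)$ and $k\ge4096N(SA/\epsilon_0)^3$, then
$$\mathfrak R^{\rm rand}_{N,k}\ge\frac{\bar\omega\big(1/(16\sqrt N)\big)}{12\log(2SA)}-2\epsilon_0 .$$

The upper bound below depends on $k$ only through $\log k$, so both parts are tight up to logarithms.

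A two-point test does not prove the theorem, because kernels that differ in all $SA$ rows can be easy to distinguish. We instead hide a favorable row in a random copy at a random fraction $p$ of the pairs. The learner recovers at most three quarters of these rows on average. We then sum the resulting losses over geometrically decreasing values of $p$.

Part (b) can fail with support information. Suppose that a zero-reward state may have a small transition probability to a known absorbing state of reward one. Randomizing over all copies is then always optimal, although $\bar\omega$ can equal one.

## 4 The enlarged plug-in approach

### 4.1 The algorithm

Define

$$\eta_N=\sqrt{\frac{\log(4S^2A/\delta)\log(11N)}N},\qquad \mathcal W_z(p,\eta)=\bigcup_{p'\in\mathcal N_z(p,\eta)}\mathcal U_z(p').$$

The sets $\mathcal W_z$ are compact and convex. A Bellman backup over one of them is a convex program.

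> **Algorithm 1 (Enlarged plug-in procedure).**
>
> **Input.** The samples, $r$, the rules $\mathcal U_z$, the sets $\mathcal S_z$, and $\delta\in(0,1)$.
>
> 1. **Build the model.** Form the empirical rows $\widehat P_z$ and the robust MDP with uncertainty sets $\mathcal W_z(\widehat P_z,\eta_N)$.
> 2. **With no support information,** return a deterministic optimal policy of this model at discount $\gamma=1-1/N$.
> 3. **Otherwise,** return a deterministic policy that is optimal at all sufficiently late terms of a sequence $\gamma_i\uparrow1$ fixed before sampling.

A sequence suitable for Step 3 always exists. There are finitely many possible data sets and deterministic policies, so we can pass to a subsequence on which each data set has a fixed optimal policy. When Blackwell-optimal policies exist, any of them can be returned.

### 4.2 The guarantee

**Theorem 2 (Instance-wise upper bound).** For every model and every $N\ge2$, with probability at least $1-\delta$, Algorithm 1 returns a policy with

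$$\|g^\star_{P^0}-g^{\widehat\pi}_{P^0}\|_\infty\le\omega(3\eta_N).$$

Applying this at each kernel in the local class, and using the triangle inequality for $d$, gives the characterization.

**Corollary 1 (Instance optimality).** With $\eta_N$ computed for $2A$ actions,

$$\frac{\bar\omega\big(1/(8\sqrt N)\big)}{12\log(2SA)}\le\mathfrak R^{\rm det}_{N,2}\le\bar\omega(4\eta_N)+\delta .$$

Moreover, if $\mathfrak R_{n,2}^{\rm det}\le\varepsilon$, then Algorithm 1 is $12\varepsilon\log(2SA)$-optimal on the original model, with probability at least $1-\delta$, whenever

$$N\ge576\,n\log(4S^2A/\delta)\log(11N).$$

Thus a procedure designed for the neighborhood of one particular model can improve on Algorithm 1 only by logarithmic factors.

**Analysis overview.** The distance $d(\widehat P_z,P_z^0)$ can be of order $\sqrt{S/N}$, far larger than $\eta_N$. For a fixed value vector, however, only the probabilities of its level sets matter. A Hellinger move of size $\eta_N$ corrects all of them in the required direction.

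The empirical value vector depends on the data. The usual leave-one-out argument handles this with a net over a scalar parameter, which introduces $\log(1/(1-\gamma))$. We instead compare the roots of two monotone scalar equations. This needs concentration at only one vector, so the bound survives the limit $\gamma\to1$.

## 5 Sample complexity under total variation

Now let $\mathcal U_z(p)=\{q\in\Delta(\mathcal S):\|q-p\|_{\rm TV}\le\sigma_z\}$, with $0\le\sigma_z\le\sigma$. Write $g=g^\star_{P^0}$ and $\underline g=\min_sg(s)$. Fix any deterministic policy $\pi^\star$ that is robustly optimal from all states.

### 5.1 The multichain minimax rate

**Robust span.** Let $H_\sigma\ge1$ be the smallest number such that some $h$ with $\|h\|_{\rm span}\le H_\sigma$ satisfies

$$g+h\le r^{\pi^\star}+Q_{\pi^\star}h\qquad\text{for all }Q\in\mathcal U(P^0).\tag2$$

This number is finite. The adversary faces a finite MDP whose actions are the vertices of the TV balls, and its modified optimality equations have a solution (Puterman, 1994, Chapter 9). In the unichain case, take $\pi^\star$ greedy for the robust bias of Yang, Chen and Chi. That bias satisfies (2), so our $H_\sigma$ is at most theirs.

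**Transient time.** Let $\mathcal F$ consist of the recurrent states of $P^0_{\pi^\star}$ and the states with $g(s)=\underline g$. Let $B$ be the largest expected hitting time of $\mathcal F$ under $P^0_{\pi^\star}$. If $g$ is constant, then $B=0$.

**Assumption 2 (Known closed classes).** If $\mathcal C$ is a recurrent class of $P^0_{\pi^\star}$ on which $g>\underline g$, then $\mathcal S_{s,\pi^\star(s)}\subseteq\mathcal C$ for all $s\in\mathcal C$.

This assumption is vacuous when $g$ is constant, and it holds when the transition graph is known. If all positive nominal probabilities are at least $p_{\min}$, the graph can be read from $\log(S^2A/\delta)/p_{\min}$ samples per pair, with failure probability at most $\delta$.

Some such condition is necessary. A rewarding self-loop cannot be distinguished from one that leaks very rarely into a zero-reward trap.

**Theorem 3 (TV modulus).** Under Assumption 2, the following hold for all $\eta>0$.

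(a) $\ \omega(\eta)\le C\eta\sqrt{B+H_\sigma+\sigma H_\sigma^2}$.

(b) Suppose that $g$ is constant. Suppose also that $\rho_0+h_0(s)=\max_a\{r(s,a)+P^0_{s,a}h_0\}$ for a scalar $\rho_0$ and a vector $h_0$ of span at most $H_0$, where $H_0\ge1$. Then

$$\omega(\eta)\le\min\Big\{C\eta\sqrt{\min\{H_0,H_\sigma\}+\sigma H_\sigma^2},\ \ 2\sigma H_0+C\eta\sqrt{H_0}\Big\}.$$

By part (a) and Theorem 2, Algorithm 1 is $\varepsilon$-optimal with

$$NSA=\widetilde O\Big(\frac{SA(B+H_\sigma+\sigma H_\sigma^2)}{\varepsilon^2}\Big).\tag3$$

Part (b) recovers (1). Its first bound gives the low-tolerance rate. When $7\sigma H_0\le\varepsilon\le1$, its second bound gives $N=\widetilde O(H_0/\varepsilon^2)$. If also $H_\sigma\le H_0$, then $\sigma H_\sigma\le1$, and the first bound gives $N=\widetilde O(H_\sigma/\varepsilon^2)$.

**Theorem 4 (Multichain lower bound).** Let $S\ge3$, $A\ge2$, $b\ge1$, $H\ge6$, $\sigma\le1/2$ and $\varepsilon\le1/32$. Suppose that $N\le c(b+H+\sigma H^2)/\varepsilon^2$. Then every learner fails to be $\varepsilon$-optimal, with probability at least $1/4$, on some model with $B\le b$ and $H_\sigma\le H$. This holds even if the graph is known and randomized policies are allowed.

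**Comparison with the nominal multichain bound.** At $\sigma=0$, (3) involves the transient time of one optimal policy. The bound of Zurek and Chen (2024) needs no support information, but it involves the transient time of every policy. The difference can be exponential. Consider a corridor with two absorbing ends and noisy left and right moves. Heading for the better end takes $O(S)$ steps, whereas always heading for the middle delays absorption for $2^{\Omega(S)}$ steps.

### 5.2 The quadratic term is exceptional

Fix $P^0$, $r$ and $(\sigma_z)$. Let $\omega_t$, $B_t$ and $H_{t\sigma}$ refer to the model with radii $t\sigma_z$.

**Theorem 5 (Typical radii).** For every $\alpha\in(0,1)$, there is a set $E\subseteq[1,2]$ of Lebesgue measure at most $\alpha$ with the following property. For every $t\in[1,2]\setminus E$ at which Assumption 2 holds, and every $\eta>0$,

$$\omega_t(\eta)\le C\eta\sqrt{B_t+\frac{H_{t\sigma}\log^2(4H_{t\sigma})}\alpha}.$$

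The set $E$ does not depend on $N$ or $\varepsilon$. The hard instances behind the quadratic term in (1) have a transition that the adversary can almost, but not quite, erase. Theorem 5 shows that a large quadratic price always requires finely tuned radii.

## 6 Discussion

The local difficulty of a robust AMDP is governed by the sensitivity of its optimal gain to rowwise Hellinger perturbations. The nominal span, the robust span and the transient time enter as upper bounds on this sensitivity, and Algorithm 1 adapts to all of them.

Several questions remain. Our benchmark copies actions, so it does not capture the faster rates possible when action gaps are large. We do not know whether the logarithmic loss in accuracy in Theorem 1 is necessary. We give no running-time bound for Step 3 of Algorithm 1. Finally, Assumption 1 excludes general Wasserstein balls and uncertainty budgets shared across actions.

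## References

- A. Agarwal, S. Kakade and L. Yang (2020). Model-based reinforcement learning with a generative model is minimax optimal. *COLT*.
- D. Donoho and R. Liu (1991). Geometrizing rates of convergence, II. *Annals of Statistics*.
- J. Duchi, P. Glynn and H. Namkoong (2021). Statistics of robust optimization: A generalized empirical likelihood approach. *Mathematics of Operations Research*.
- J. Grand-Clément, M. Petrik and N. Vieille (2023). Beyond discounted returns: Robust Markov decision processes with average and Blackwell optimality. arXiv:2312.03618.
- G. Iyengar (2005). Robust dynamic programming. *Mathematics of Operations Research*.
- K. Khamaru, E. Xia, M. Wainwright and M. Jordan (2021). Instance-optimality in optimal value estimation: Adaptivity via variance-reduced Q-learning. Preprint.
- H. Lam (2019). Recovering best statistical guarantees via the empirical divergence-based distributionally robust optimization. *Operations Research*.
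- C. Lu, Z. Chen and N. Si (2026). Distributionally robust average-reward reinforcement learning: Finite-sample guarantees under weak communication. arXiv:2609.32727.
- A. Nilim and L. El Ghaoui (2005). Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*.
- M. Puterman (1994). *Markov Decision Processes*. Wiley.
- L. Shi, G. Li, Y. Wei, Y. Chen, M. Geist and Y. Chi (2023). The curious price of distributional robustness in reinforcement learning with a generative model. arXiv:2305.16589.
- Y. Wang and G. Atia (2026). Vector Bellman theory for multichain robust average-reward Markov decision processes. arXiv:2609.28792.
- Y. Yang, Y. Chen and Y. Chi (2026). Robust average-reward Markov decision processes: Minimax-optimal learning via plug-in reductions. arXiv:2608.06545.
- M. Yin and Y.-X. Wang (2021). Towards instance-optimal offline reinforcement learning with pessimism. *NeurIPS*.
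- M. Zurek and Y. Chen (2024). Span-based optimal sample complexity for weakly communicating and general average reward MDPs. *NeurIPS*.
- M. Zurek and Y. Chen (2025). Span-agnostic optimal sample complexity and oracle inequalities for average-reward RL. *COLT*.
- M. Zurek and Y. Chen (2026). Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.
- M. Zurek, G. Zamir and Y. Chen (2025). Optimal single-policy sample complexity and transient coverage for average-reward offline RL. *NeurIPS*.

## Appendix A. Preliminaries

**Hellinger distance.** We use $\|p-q\|_{\rm TV}\le d(p,q)$, $d(p,q)^2\le2\|p-q\|_{\rm TV}$ and $d(p\Gamma,q\Gamma)\le d(p,q)$. We also use tensorization. If two processes have conditional laws within distance $\eta$ at each of $n$ steps, their joint laws are within $\eta\sqrt n$. This follows by multiplying the lower bounds $1-\eta^2/2$ on the affinities $\sum_x\sqrt{p(x)q(x)}$.

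**Discounted values.** For a product $\mathcal Q$ of nonempty compact convex sets of rows, let $V_\gamma^\pi$ and $V_\gamma^\star$ be the robust discounted values. They are the fixed points of the usual monotone $\gamma$-contractions, and the optimal deterministic policies are the greedy ones (Iyengar, 2005).

**Fact 1** (Grand-Clément, Petrik and Vieille, 2023). For every such $\mathcal Q$, every state $s$ and every deterministic $\pi$,

$$\lim_{\gamma\uparrow1}(1-\gamma)V^\pi_\gamma(s)=\inf_{Q\in\mathcal Q}\rho^\pi_Q(s),$$
$$\lim_{\gamma\uparrow1}(1-\gamma)V^\star_\gamma(s)=\sup_{\pi'}\inf_{Q\in\mathcal Q}\rho^{\pi'}_Q(s)=\inf_{Q\in\mathcal Q}\rho^\star_Q(s).$$

In particular, a deterministic policy that is optimal along a sequence $\gamma\uparrow1$ is gain-optimal from every state.

Each coordinate of $\rho^\pi_Q$ equals $\mu r^\pi$ for some stationary distribution $\mu$ of $Q_\pi$. Averaging $V_\gamma^\pi\le r^\pi+\gamma Q_\pi V^\pi_\gamma$ against $\mu$ therefore gives

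$$\inf_{Q\in\mathcal Q}\rho_Q^\pi(s)\ge(1-\gamma)\min V^\pi_\gamma .\tag4$$

**Lemma 1 (Restarts).** Let $Q\in\mathcal U(P)$ and $0\le V\le1/(1-\gamma)$. Suppose that $r(z)+\gamma Q_zV\le V(s)$ for all $z=(s,a)$. Let $\Gamma$ first replace the state by a minimizer of $V$ with probability $1-\gamma$, and then replace it by a uniform state with probability $\nu$. Then

$$g^\star_{P\Gamma}\le(1-\gamma)\min V+\frac\nu{1-\gamma},\qquad d(P_z\Gamma,P_z)^2\le2(1-\gamma+\nu).$$

*Proof.* By Assumption 1, $Q\Gamma\in\mathcal U(P\Gamma)$. Also,
$$r(z)+Q_z\Gamma V\le V(s)+(1-\gamma)\min V+\nu/(1-\gamma).$$
Average this against a stationary distribution of any policy under $Q\Gamma$ to get the first claim. The second follows from $d^2\le2\|\cdot\|_{\rm TV}$. ∎

## Appendix B. Proofs for the lower bound

### B.1 A planted prior

Put $\eta=1/(8\sqrt N)$. Fix a state $s_0$ and kernels $P^+,P^-\in\mathcal N(P^0,\eta)$.

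For $I\subseteq\mathcal Z$, let $\mathcal M_I$ offer the row $P^-_z$ at every pair. At each $z\in I$, it also offers $P_z^+$ as an additional copy. Let $F(I)$ be its optimal robust gain at $s_0$. Then $F$ is nondecreasing, and

$$F(\emptyset)=g^\star_{P^-}(s_0),\qquad F(\mathcal Z)\ge g^\star_{P^+}(s_0).$$

For $x\in[0,1]^{\mathcal Z}$, let $\bar F(x)$ be the mean of $F$ on a random set that contains each $z$ independently with probability $x_z$. This function is multilinear and nondecreasing. Put $f(p)=\bar F(p\mathbf 1)$.

Let $m=\lceil\log_{4/3}(2SA)\rceil$, so that $2m+1\le12\log(2SA)$. At $p=(3/4)^m$, the random set is empty with probability at least $1/2$. Hence $f((3/4)^m)\le(F(\emptyset)+F(\mathcal Z))/2$. Telescoping from $f(1)=F(\mathcal Z)$ gives

$$\max_{p\in[0,1]}\big[f(p)-f(3p/4)\big]\ge\frac{g^\star_{P^+}(s_0)-g^\star_{P^-}(s_0)}{2m}.\tag5$$

Now define a prior on kernels for $\mathcal M^{(k)}$. Independently for each $z$, draw a label $j_z$. It equals $0$ with probability $1-p$ and is otherwise uniform on $\{1,\dots,k\}$. Copy $j_z$, if there is one, receives the row $P^+_z$. All other copies receive $P_z^-$. The expected optimal gain at $s_0$ is at least $f(p)$.

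**Lemma 2.** Suppose that a learner names a list $L_z$ of at most $\ell$ copies for each $z$. Define

$$J=\{z:j_z\in L_z\},\qquad\tau=\max_z\big\|(P_z^+)^{\otimes N}-(P_z^-)^{\otimes N}\big\|_{\rm TV},\qquad p'=p\min\{1,\ell/k+\tau\}.$$

Then $\mathbb P(z\in J)\le p'$ for every $z$, and $\mathbb EF(J)\le f(p')$.

*Proof.* Let $Y_z$ be the data from all copies of $z$. The pairs $(j_z,Y_z)$ are independent across $z$. Let

$$x_z=\max_{|L|\le\ell}\mathbb P(j_z\in L\mid Y_z),$$

and let $L^*(Y_z)$ attain the maximum.

Given all the data and the learner's randomness, the events $\{z\in J\}$ are independent and have probabilities at most $x_z$. The $x_z$ are themselves independent. Hence $\mathbb EF(J)\le\mathbb E\bar F(x)=\bar F(\mathbb Ex)$.

Let $\mu_j$ be the law of $Y_z$ given $j_z=j$. Since $\|\mu_j-\mu_0\|_{\rm TV}\le\tau$,

$$\mathbb Ex_z=\frac pk\sum_{j=1}^k\mu_j(j\in L^*)\le\frac pk\sum_{j=1}^k\big[\mu_0(j\in L^*)+\tau\big]\le p(\ell/k+\tau).$$

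Also $\mathbb Ex_z\le p$. ∎

By tensorization, we always have $\tau\le2\eta\sqrt N=1/4$.

### B.2 Proof of Theorem 1(a)

Take $k=2$ and $\ell=1$. Let $L_z$ contain the copy of $z$ that $\widehat\pi$ uses, if any. Then $\widehat\pi$ uses only rows available in $\mathcal M_J$, so its robust gain at $s_0$ is at most $F(J)$.

By Lemma 2, the Bayes error is at least $f(p)-f(3p/4)$. Apply (5), and take the supremum over $s_0$ and $P^\pm$. ∎

### B.3 Proof of Theorem 1(b)

Write $\mathfrak R=\mathfrak R^{\rm rand}_{N,k}$, and set

$$\beta=\frac1{1024N},\qquad\nu=\frac{\epsilon_0\beta}{SA},\qquad\ell=\Big\lceil\frac{SA}{\nu\epsilon_0}\Big\rceil .$$

Then $\ell/k\le\epsilon_0/(2SA)$. Let $L_z$ list the copies of $z$ to which $\widehat\pi$ assigns probability at least $1/\ell$. Call a row *smooth* if all its entries are at least $\nu/S$.

**Step 1: Small weights have little effect.** We claim that if all rows of $\mathcal M_J$ are smooth, then the robust gain of $\widehat\pi$ at $s_0$ is at most $F(J)+\epsilon_0$.

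Let $V$ be the optimal robust discounted value of $\mathcal M_J$. Each uncertainty set contains its center, so

$$\max V\le1+\gamma\big(\max V-(\nu/S)\|V\|_{\rm span}\big).$$

Thus $\gamma\|V\|_{\rm span}\le S/\nu$.

In the planted model, choose adversarial rows $Q$ that minimize the expectation of $V$. The inequality $r+\gamma QV\le V(s)$ holds for each copy whose row belongs to $\mathcal M_J$. For any other copy, it fails by at most $\gamma\|V\|_{\rm span}$. Those copies have total probability at most $A/\ell$ at each state. Therefore

$$r^{\widehat\pi}+\gamma Q_{\widehat\pi}V\le V+\epsilon_0 .$$

Stationary averaging bounds the gain by $(1-\gamma)\max V+\epsilon_0$. By (4), $F(J)\ge(1-\gamma)\min V$. The claim follows as $\gamma\uparrow1$.

**Step 2: Smoothing the endpoints.** Take $P^\pm\in\mathcal N(P^0,\eta/2)$. Obtain $\widetilde P^+$ by mixing each row of $P^+$ with the uniform law at weight $\nu$.

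Obtain $\widetilde P^-=P^-\Gamma$ from Lemma 1, using the optimal robust value of $P^-$ at discount $1-\beta$ and its minimizing kernel. Both new kernels are smooth. Both lie in $\mathcal N(P^0,\eta)$, because $2(\beta+\nu)\le\eta^2/4$. Lemma 1 and (4) give

$$g^\star_{\widetilde P^-}(s_0)-g^\star_{P^-}(s_0)\le\epsilon_0 .$$

**Step 3: Two applications of the prior.** First use the pair $(P^+,\widetilde P^+)$ with $p=1$. Here $\tau\le N\nu$, so Lemma 2 gives $\mathbb P(J\ne\emptyset)\le2\epsilon_0$. Applying Step 1 on the event $J=\emptyset$ yields

$$g^\star_{P^+}(s_0)-g^\star_{\widetilde P^+}(s_0)\le\mathfrak R+3\epsilon_0 .$$

Next use the pair $(\widetilde P^+,\widetilde P^-)$. Here $\ell/k+\tau\le3/4$. Step 1, Lemma 2 and (5) yield

$$g^\star_{\widetilde P^+}(s_0)-g^\star_{\widetilde P^-}(s_0)\le2m(\mathfrak R+\epsilon_0).$$

Adding the last three displays and taking suprema gives $\bar\omega(\eta/2)\le(2m+1)(\mathfrak R+2\epsilon_0)$. ∎

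## Appendix C. Proofs for the upper bound

Put $\eta=\eta_N$. Define

$$\phi_z(V)=\min_{q\in\mathcal U_z(P^0_z)}qV,\qquad\widehat\phi_z(V)=\min_{q\in\mathcal W_z(\widehat P_z,\eta)}qV,\qquad\phi_z^-(V)=\min_{q\in\mathcal W_z(P^0_z,2\eta)}qV.$$

Each map is monotone and commutes with adding constants.

### C.1 One Bellman backup

**Lemma 3.** Fix $z$ and a vector $V$ that is independent of the samples at $z$. With probability at least $1-\delta/(2SA)$,

$$\phi^-_z(V)\le\widehat\phi_z(V)\le\phi_z(V).$$

*Proof.* Let $\kappa^2=\log(4S^2A/\delta)/N$. If $\kappa>1$, then $\eta>\sqrt2$. Both Hellinger balls then equal $\Delta(\mathcal S_z)$, and the claim is immediate. Assume that $\kappa\le1$.

Order $\mathcal S_z$ as $x_1,\dots,x_n$ by increasing $V$, and let $F_j(p)=\sum_{i\le j}p(x_i)$. Write $p'\preceq p$ if $F_j(p')\ge F_j(p)$ for all $j$. In that case, quantile coupling gives a stochastic matrix $\Gamma$ such that

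$$p'=p\Gamma,\qquad\Gamma V\le V,\qquad\Gamma\text{ maps }\mathcal S_z\text{ into itself}.\tag6$$

We take $\Gamma$ to be the identity at states where $p$ vanishes.

**Step 1: Concentration of level sets.** Bernoulli laws with means $\sin^2\theta$ and $\sin^2\theta'$, where $\theta,\theta'\in[0,\pi/2]$, have affinity $\cos(\theta-\theta')$. Their KL divergence is therefore at least $-2\log\cos(\theta-\theta')\ge(\theta-\theta')^2$. By Chernoff's bound, outside an event of probability $2Se^{-N\kappa^2}=\delta/(2SA)$,

$$\Big|\arcsin\sqrt{F_j(\widehat P_z)}-\arcsin\sqrt{F_j(P_z^0)}\Big|\le\kappa\quad\text{for all }j.\tag7$$

**Step 2: Shifting all level sets at once.** Let

$$\psi(u)=\sin^2\big(\min\{\arcsin\sqrt u+\kappa,\ \pi/2\}\big),$$

and define $p^\downarrow$ by $F_j(p^\downarrow)=\psi(F_j(p))$ for $1\le j\le n$.

Consider the uniform law on $[0,1]$ and the law with distribution function $\psi$. Under the map $u\mapsto x_{\min\{j:\,u\le F_j(p)\}}$, their images are $p$ and $p^\downarrow$. Their affinity is

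$$\begin{aligned}\int_0^{\pi/2-\kappa}\sqrt{\sin2\theta\,\sin(2\theta+2\kappa)}\,d\theta&=\int_\kappa^{\pi/2}\sqrt{\sin^2x-\sin^2\kappa}\,dx\\&\ge\int_\kappa^{\pi/2}\Big(\sin x-\frac{\sin^2\kappa}{\sin x}\Big)dx\\&\ge\cos\kappa-\kappa^2\log(2/\kappa).\end{aligned}$$

Since $\kappa^2\ge1/N$, we obtain $d(p,p^\downarrow)^2\le\kappa^2\log(4e/\kappa^2)\le\eta^2$.

**Step 3: Comparing the backups.** On the event (7), we have $\widehat P_z^\downarrow\preceq P_z^0$. Write $\widehat P_z^\downarrow=P^0_z\Gamma$ as in (6). For every $q\in\mathcal U_z(P^0_z)$, Assumption 1 gives $q\Gamma\in\mathcal W_z(\widehat P_z,\eta)$, and $q\Gamma V\le qV$. This proves the right inequality.

We also have $(P_z^0)^\downarrow\preceq\widehat P_z$. Now write $(P_z^0)^\downarrow=\widehat P_z\Gamma$ as in (6). Let $p\in\mathcal N_z(\widehat P_z,\eta)$ and $q\in\mathcal U_z(p)$. Then

$$d(p\Gamma,P^0_z)\le d(p\Gamma,\widehat P_z\Gamma)+d((P^0_z)^\downarrow,P_z^0)\le2\eta .$$

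Hence $q\Gamma\in\mathcal W_z(P_z^0,2\eta)$, and $q\Gamma V\le qV$. This proves the left inequality. ∎

### C.2 A discounted bound that does not depend on the discount

Let $\widehat V_\gamma$ and $V^-_\gamma$ be the optimal discounted values for the backups $\widehat\phi$ and $\phi^-$. Let $V_\gamma^\pi$ be the true robust value of $\pi$.

**Proposition 1.** Fix any $\gamma\in(0,1)$. With probability at least $1-\delta$, every deterministic optimal policy $\widehat\pi$ of the enlarged empirical model satisfies

$$V^-_\gamma\le\widehat V_\gamma\le V_\gamma^{\widehat\pi}.$$

*Proof.* The vector $V^-_\gamma$ is deterministic. Apply Lemma 3 to it at every pair. With probability at least $1-\delta/2$, it is a subsolution of the empirical Bellman equation. Monotone iteration then gives $V_\gamma^-\le\widehat V_\gamma$.

For the other inequality, fix $z$. Given $u\in\mathbb R$, replace the action value $r(z)+\gamma\widehat\phi_z(V)$ in the empirical Bellman operator by the constant $u$. Let $V^u$ be the resulting fixed point. The family $(V^u)_u$ is independent of the samples at $z$. Monotone iteration gives

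$$V^u\le V^{u+a}\le V^u+a\qquad(a\ge0).$$

Consequently, the functions

$$\Psi(u)=r(z)+\gamma\phi_z(V^u)-u,\qquad\widehat\Psi(u)=r(z)+\gamma\widehat\phi_z(V^u)-u$$

are continuous and decrease at rate at least $1-\gamma$. Each has a unique root.

The root of $\widehat\Psi$ is $\widehat u=r(z)+\gamma\widehat\phi_z(\widehat V_\gamma)$, and $V^{\widehat u}=\widehat V_\gamma$. Let $u_0$ be the root of $\Psi$. The vector $V^{u_0}$ is independent of the samples at $z$. By Lemma 3, with probability at least $1-\delta/(2SA)$,

$$\widehat\Psi(u_0)\le\Psi(u_0)=0 .$$

Thus $\widehat u\le u_0$, and hence $\Psi(\widehat u)\ge0$. This says that $\widehat\phi_z(\widehat V_\gamma)\le\phi_z(\widehat V_\gamma)$.

With probability at least $1-\delta/2$, this holds for all $z$. Then $\widehat V_\gamma$ is a subsolution of the true evaluation equation of every empirically greedy policy. Therefore $\widehat V_\gamma\le V_\gamma^{\widehat\pi}$. ∎

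### C.3 Proof of Theorem 2

**No support information.** Here $\gamma=1-1/N$. Choose rows $Q_z$ that attain $\phi^-_z(V^-_\gamma)$. Then $Q\in\mathcal U(P)$ for some $P\in\mathcal N(P^0,2\eta)$.

Apply Lemma 1 with $V=V_\gamma^-$ and $\nu=0$. Since $2/N\le\eta^2$, we have $P\Gamma\in\mathcal N(P^0,3\eta)$. On the event of Proposition 1, inequality (4) gives

$$g^{\widehat\pi}_{P^0}\ge(1-\gamma)\min V^-_\gamma\ge g^\star_{P\Gamma}\ge g^\star_{P^0}-\omega(3\eta).$$

**General support sets.** Let $E_i$ be the event of Proposition 1 at $\gamma_i$. By the reverse Fatou lemma, infinitely many $E_i$ occur with probability at least $1-\delta$. On this event, $V^{\widehat\pi}_{\gamma_i}\ge V^-_{\gamma_i}$ for infinitely many $i$. Multiply by $1-\gamma_i$ and apply Fact 1. For every $s$,

$$g^{\widehat\pi}_{P^0}(s)\ge\inf_{P\in\mathcal N(P^0,2\eta)}\ \inf_{Q\in\mathcal U(P)}\rho^\star_Q(s)\ge g^\star_{P^0}(s)-\omega(2\eta).\qquad∎$$

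## Appendix D. Proofs for total variation

By Fact 1, it suffices to bound $g-\rho^\star_{Q'}$ for arbitrary $P'\in\mathcal N(P^0,\eta)$ and $Q'\in\mathcal U(P')$. We fix such a pair in Sections D.1–D.3.

We repeatedly use one observation. If $q$ lies within TV distance $a+b$ of $p$, then some point on the segment from $p$ to $q$ is within $a$ of $p$ and within $b$ of $q$. Thus enlarging a radius by $b$ lowers the backup of $h$ by at most $b\|h\|_{\rm span}$.

### D.1 Two perturbation lemmas

**Lemma 4 (Transferring the adversary).** For each $z$, there are $\theta_z\in[0,1]^{\mathcal S}$ and a distribution $Q_z$ such that, with $\lambda_z=P_z^0\theta_z$,

$$Q'_z(x)\ge(1-\theta_z(x))P'_z(x),\qquad d(Q_z,Q_z')\le\eta,\qquad\|Q_z-P_z^0\|_{\rm TV}\le\lambda_z\le(\sqrt{\sigma_z}+\eta)^2 .$$

*Proof.* Put $\theta_z(x)=[1-Q_z'(x)/P_z'(x)]_+$, with value zero where $P'_z(x)=0$. Let $\Gamma$ keep $x$ with probability $1-\theta_z(x)$, and otherwise draw from the law proportional to $(Q_z'-P_z')_+$. Then $P_z'\Gamma=Q_z'$ and $P'_z\theta_z\le\sigma_z$.

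Set $Q_z=P_z^0\Gamma$. Data processing gives $d(Q_z,Q_z')\le\eta$. The triangle inequality in $\ell_2$ gives $\sqrt{\lambda_z}\le\sqrt{P_z'\theta_z}+\eta$. The other claims follow from the construction. ∎

**Lemma 5 (Stationary perturbation).** Let $R,R'$ be stochastic matrices whose corresponding rows are within Hellinger distance $\eta$. Let $\mu R'=\mu$ and $b\ge0$. If $\|f\|_{\rm span}\le K$ and $f-Rf\le b$, then

$$\mu|(R-R')f|\le6\eta\sqrt{Kb}+10\eta^2K .$$

*Proof.* For corresponding rows $q,q'$, write

$$q-q'=2\sqrt{q'}(\sqrt q-\sqrt{q'})+(\sqrt q-\sqrt{q'})^2.$$

Applying this to $f-q'f$ and using Cauchy–Schwarz gives

$$|(q-q')f|\le2\eta\sqrt{\mathrm{Var}_{q'}f}+\eta^2K.$$

Let $e=\mu|(R-R')f|$, and shift $f$ into $[0,K]$. By stationarity,

$$\mu\,\mathrm{Var}_{R'}f=\mu\big[f^2-(R'f)^2\big]\le2K\,\mu[f-R'f]_+\le2K(b+e).$$

Jensen's inequality now gives

$$e\le2\eta\sqrt{2K(b+e)}+\eta^2K\le2\eta\sqrt{2Kb}+e/2+5\eta^2K.$$

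Rearranging proves the claim. ∎

### D.2 A bound in terms of sensitivity to the radii

Let $\mathcal T_t$ be the undiscounted robust Bellman optimality operator with center $P^0$ and radii $t\sigma_z$. For $K\ge1$, define

$$G_K(t)=\max\{\rho:\ \rho+h\le\mathcal T_th\text{ for some }h\text{ with }\|h\|_{\rm span}\le K\}.$$

Taking $h=0$ shows that $G_K\ge0$. Evaluating at a maximizer of $h$ shows that $G_K\le1$. The function $G_K$ is nonincreasing and $\sigma K$-Lipschitz. By (2), $G_K(1)\ge\underline g$ whenever $K\ge H_\sigma$.

**Proposition 2.** Let Assumption 2 hold, and let $K\ge H_\sigma$ and $D\ge1$. Suppose that $G_K(1)-G_K(1+\zeta)\le D\zeta$ for all $\zeta\in(0,1]$. Then

$$\omega(\eta)\le11\eta\sqrt B+28\eta\sqrt{KD}.$$

*Proof.* We may assume that $\eta^2K\le1$. Put $\Delta=28\eta\sqrt{KD}$, and let $Q,\theta,\lambda$ be given by Lemma 4.

**Step 1: The lowest gain.** Fix $\zeta\in(0,1]$. Let $h$ attain $G_K(1+\zeta)$, and let $\pi$ be greedy for $h$. Since

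$$\lambda_z\le(1+\zeta)\sigma_z+2\eta^2/\zeta,$$

we have

$$G_K(1+\zeta)+h\le r^\pi+Q_\pi h+2\eta^2K/\zeta .$$

Average against any stationary distribution of $Q'_\pi$. Apply Lemma 5 with $R=Q_\pi$, $R'=Q'_\pi$, $f=h$ and $b=1+2\eta^2K/\zeta$. This gives

$$\min_s\rho^\star_{Q'}(s)\ge G_K(1+\zeta)-6\eta\sqrt K-21\eta^2K/\zeta .\tag8$$

The derivation of (8) is valid for every $K\ge1$. Under the present hypotheses, choosing $\zeta=\eta\sqrt{K/D}$ yields $\rho^\star_{Q'}\ge\underline g-\Delta$ at every state.

**Step 2: Recurrent classes of higher gain.** Passing to the limit in the discounted evaluation equation of $\pi^\star$, using Fact 1, gives

$$g(s)\le qg\qquad\text{for all }q\in\mathcal U_{s,\pi^\star(s)}(P^0_{s,\pi^\star(s)}).\tag9$$

In particular, $g\le P^0_{\pi^\star}g$. Hence $g$ is constant on each recurrent class $\mathcal C$ of $P^0_{\pi^\star}$.

Suppose that this constant exceeds $\underline g$. Then the radii used on $\mathcal C$ are zero. Otherwise, moving a little mass to a minimizer of $g$ would contradict (9). By Assumption 2, $\mathcal C$ is therefore closed under $P'_{\pi^\star}$, and $Q'_{\pi^\star}=P'_{\pi^\star}$ on $\mathcal C$.

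Apply Lemma 5 on $\mathcal C$ to the vector $h$ in (2), with $R=P^0_{\pi^\star}$, $R'=P'_{\pi^\star}$ and $b=1$. We obtain $\rho^\star_{Q'}\ge g-16\eta\sqrt K$ on $\mathcal C$. Together with Step 1, this gives $\rho^\star_{Q'}\ge g-\Delta$ on $\mathcal F$.

**Step 3: Transient states.** If $B=0$, the proof is complete. Otherwise $B\ge1$. Put $n=\lceil2B\rceil\le3B$, and abbreviate the pair $(s,\pi^\star(s))$ by $s$.

Define chains $R,R'$ on $\mathcal S\cup\{\dagger\}$ for which every state in $\mathcal F\cup\{\dagger\}$ is absorbing. From any other state $s$, the chain $R$ draws $x\sim P^0_s$. It moves to $\dagger$ with probability $\theta_s(x)$ and to $x$ otherwise. The chain $R'$ does the same with $x\sim P'_s$. Their rows are within Hellinger distance $\eta$.

Set

$$v=g-\underline g,\qquad w=\min\{1,\ \rho^\star_{Q'}-\underline g+\Delta\},\qquad v(\dagger)=w(\dagger)=0 .$$

By Steps 1 and 2, $0\le w\le1$, and $v\le w$ on the absorbing states. The optimal gain of an ordinary MDP satisfies $\rho^\star_{Q'}\ge Q'_{\pi^\star}\rho^\star_{Q'}$. Together with Lemma 4, this gives $w\ge R'w$. Tensorization then gives

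$$w\ge(R')^nw\ge R^nw-\eta\sqrt n .\tag{10}$$

For $s\notin\mathcal F$, redirect the mass that $R$ sends to $\dagger$ to a minimizer of $g$. The resulting row is within TV distance $\lambda_s$ of $P_s^0$. By (9) and $\sqrt{\lambda_s}\le\sqrt{\sigma_s}+\eta$,

$$v(s)\le(Rv)(s)+[\lambda_s-\sigma_s]_+\le(Rv)(s)+2\eta\sqrt{\lambda_s}.$$

Along the chain $R$, the expected sum of $\lambda_s$ before absorption equals the probability of reaching $\dagger$, which is at most one. Iterating $n$ times and applying Cauchy–Schwarz gives

$$v\le R^nv+2\eta\sqrt n .\tag{11}$$

By Markov's inequality, $R$ is absorbed within $n$ steps with probability at least $1/2$. Let $M=\max_s[v(s)-w(s)]_+$. Subtracting (10) from (11) gives $M\le M/2+3\eta\sqrt n$. Thus $M\le11\eta\sqrt B$. Since $g-\rho^\star_{Q'}\le M+\Delta$, the proof is complete. ∎

### D.3 Proof of Theorem 3

Part (a) is Proposition 2 with $K=H_\sigma$ and $D=1+\sigma H_\sigma$.

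For part (b), we may assume that $\eta^2H_0\le1$. The vector $h_0$ shows that $G_{H_0}(t)\ge\rho_0-t\sigma H_0$. Stationary averaging also gives

$$\rho_0-\sigma H_0\le g\le\rho_0.$$

Applying (8) with $K=H_0$ and $\zeta=1$ yields

$$\omega(\eta)\le2\sigma H_0+27\eta\sqrt{H_0}.\tag{12}$$

It remains to prove the first bound in (b). If $H_\sigma\le H_0$, it follows from part (a). So let $H_0<H:=H_\sigma$. If $\eta^2>\sigma$, it follows from (12). So let $\eta^2\le\sigma$.

Lemma 4 now gives $\lambda_z\le\sigma_z+3\eta\sqrt\sigma\le4\sigma$. With $R=Q_{\pi^\star}$ and $h$ as in (2),

$$g+h\le r^{\pi^\star}+Rh+3\eta\sqrt\sigma H,\qquad\rho_0+h_0\ge r^{\pi^\star}+Rh_0-4\sigma H_0 .$$

Following the anchor idea of Yang, Chen and Chi, put $f_1=-h_0$ and $f_2=h-h_0$. Their spans are at most $H_0$ and $2H$, and

$$f_1-Rf_1\le1+4\sigma H_0,\qquad f_2-Rf_2\le8\sigma H .$$

Apply Lemma 5 to both vectors, with $R'=Q'_{\pi^\star}$. Since $h=f_2-f_1$, every stationary distribution $\mu$ of $R'$ satisfies

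$$g-\mu r^{\pi^\star}\le3\eta\sqrt\sigma H+\mu|(R-R')h|\le C\eta\big(\sqrt{H_0}+\sqrt\sigma H\big).\qquad∎$$

### D.4 Proof of Theorem 4

We use two pairs of models. In each pair, the two actions at a state $x$ are exchanged, so an unknown one of them is the good action. Both models in a pair have the same rewards, radii and graph. The first pair simplifies the construction of Yang, Chen and Chi (2026), and the second follows Zurek and Chen (2024).

**The term $H+\sigma H^2$.** State $x$ has reward zero and radius $\sigma$. State $y$ has reward one and radius zero, and it moves to $x$ with probability $1/H$. From $x$, the bad action moves to $y$ with probability $\sigma+1/H$. The good action does so with probability $\sigma+(1+16\varepsilon)/H$. All remaining probability is on self-loops.

A policy with weight $w$ on the good action has constant robust gain $1-1/(2+16\varepsilon w)$. If $w\le1/2$, its error is at least

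$$\frac{8\varepsilon}{(2+8\varepsilon)(2+16\varepsilon)}>\varepsilon .$$

Here $B=0$. Inequality (2) holds with $h(x)=0$ and $h(y)=H/(2+16\varepsilon)$. The two action rows satisfy $d^2\le C\varepsilon^2/(H+\sigma H^2)$.

**The term $b$.** All radii are zero. There are two absorbing states, with rewards zero and one. State $x$ has reward $1/2+4\varepsilon$ and is left with probability $1/b$. On leaving, the bad action reaches the rewarding state with probability $1/2$. The good action reaches it with probability $1/2+4\varepsilon$.

Here $B=b$, and $h=0$ satisfies (2). A weight $w\le1/2$ on the good action causes error at least $2\varepsilon$. The two action rows satisfy $d^2\le C\varepsilon^2/b$.

**Testing.** Use the pair corresponding to the larger of the two terms. For small enough $c$, tensorization shows that the two data laws are within TV distance $1/2$. An $\varepsilon$-optimal policy identifies the good action, so the failure probability is at least $1/4$ in one of the models. Extra actions can copy the bad action, and extra states can copy $y$ or the zero-reward absorbing state. ∎

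### D.5 Proof of Theorem 5

We use the one-sided maximal inequality given by Riesz's rising sun lemma. If $G:[0,\infty)\to[0,1]$ is continuous and nonincreasing, then for every $\Lambda>0$,

$$\big|\{t:\ G(t)-G(t+u)>\Lambda u\text{ for some }u>0\}\big|\le1/\Lambda .$$

For each integer $j\ge0$, apply this to $G_{2^j}$ with $\Lambda_j=2(j+1)^2/\alpha$. Let $E$ be the union of the resulting sets, intersected with $[1,2]$. Its measure is at most $\sum_j1/\Lambda_j\le\alpha$.

Fix $t\in[1,2]\setminus E$. Put $j=\lceil\log_2H_{t\sigma}\rceil$ and $K=2^j$. For every $\zeta\in(0,1]$,

$$G_K(t)-G_K(t(1+\zeta))\le2\Lambda_j\zeta .$$

Apply Proposition 2 to the model with radii $t\sigma_z$, taking $D=2\Lambda_j$. Since $K\le2H_{t\sigma}$ and $j+1\le\log_2(4H_{t\sigma})$, the theorem follows. ∎
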